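\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\nuc}[1]{\|#1\|_{S_1}}
\newcommand{\spec}[1]{\|#1\|_{S_\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Polar}{\operatorname{Polar}}
\newcommand{\Softmax}{\operatorname{Softmax}}
\newcommand{\sumT}{\sum_{t=1}^{T}}

\title{A Short Convergence Proof for\\ Multi-Objective OrthoNormalized Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MOON trains a matrix-valued parameter on several objectives by orthonormalizing the momentum of a reweighted gradient. \citet{zhou2026moon} proved that its averaged Pareto-stationarity measure is $O(T^{-1/2})$ for smooth non-convex objectives. Their proof estimates the distance from the momentum to the current gradient, which requires following the motion of both the parameters and the task weights. We show that this estimate is unnecessary. The momentum recursion alone implies, in two lines, that the sum of the gradient norms is at most $2/\mu$ times the sum of the first-order decreases, where $\mu$ is the momentum parameter. The theorem then follows by telescoping the loss, with the original hypotheses and step sizes and for every $\mu\in(0,1]$. We also give a short proof of the companion $O(T^{-1/4})$ rate for stochastic gradients, where the usual error estimate is retained.
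\end{abstract}

\section{Introduction}

Multi-task learning asks one set of parameters to serve several losses. Gradient manipulation methods do this by stepping along a convex combination of the task gradients \citep{sener2018,liu2023famo}. The MOON algorithm of \citet{zhou2026moon} adapts this scheme to matrix parameters. It averages the combined gradients $G_t$ into a momentum $M_t$, steps along the polar factor $W_t$ of $M_t$, and updates the task weights online. Its main guarantee is convergence to Pareto stationarity at the rate $O(T^{-1/2})$ with exact gradients. A companion theorem gives $O(T^{-1/4})$ with stochastic gradients.

The obstacle in the analysis is that $W_t$ is aligned with $M_t$ and not with $G_t$, so an individual step may go uphill. The standard remedy \citep{cutkosky2020} is to prove that the momentum error $M_t-G_t$ is small. For MOON this means bounding the change of $G_t$ caused by the parameters and by the weights, unrolling a recursion for the error, and carrying the resulting terms through the descent argument.

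With exact gradients, we avoid comparing $M_t$ with $G_t$ at all. For an \emph{arbitrary} sequence of matrices $G_t$, the momentum recursion gives
\begin{equation}\label{eq:key}
\frac{\mu}{2}\sumT\nuc{G_t}\;\le\;\sumT\nuc{M_t}\;\le\;\sumT\ip{G_t}{W_t}.
\end{equation}
The left inequality holds because two consecutive momenta determine the gradient. The right one is a telescoping sum. The last expression is the total first-order decrease of the weighted loss per unit step size, which the descent inequality controls.

The contributions of this paper are: \textbf{(1)} We prove the deterministic theorem of \citet{zhou2026moon} from \eqref{eq:key}, with no momentum-error lemma. \textbf{(2)} The proof gives slightly more than the original statement. It uses smoothness only through the quadratic upper bound, and the gradient bound does not appear in the resulting rate. \textbf{(3)} We prove the stochastic theorem in under a page, using the same descent lemma together with the standard splitting of the momentum error. All proofs are self-contained.

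\section{Background}

\paragraph{Multi-Objective Optimization.}
Let $\ell^1,\dots,\ell^m:\mathbb{R}^{p\times q}\to\mathbb{R}$ be differentiable, with $m\ge2$. Write $\boldsymbol{\ell}=(\ell^1,\dots,\ell^m)^\top$, and let $\Delta_m$ be the probability simplex. We measure stationarity by
\[
\mathcal{G}(\Theta):=\min_{z\in\Delta_m}\Big\|\sum_{i=1}^m z_i\nabla\ell^i(\Theta)\Big\|_{S_1},
\]
where $\nuc{\cdot}$ is the nuclear norm. The zeros of $\mathcal G$ are the Pareto stationary points.

\paragraph{Orthonormalized Updates.}
Let $\spec{\cdot}$ be the spectral norm, $\ip{\cdot}{\cdot}$ the Frobenius inner product, and $\rho:=\sqrt{\min\{p,q\}}$. We use the elementary inequalities $|\ip{A}{W}|\le\nuc{A}\spec{W}$ and $\nuc{A}\le\rho\|A\|_F$. If $M=U\Sigma V^\top$ is a compact singular value decomposition, put $\Polar(M):=UV^\top$, with $\Polar(0):=0$. Then $W=\Polar(M)$ satisfies
\begin{equation}\label{eq:polar}
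\spec{W}\le1,\qquad \ip{M}{W}=\nuc{M}.
\end{equation}

A function $\ell$ is \emph{$L$-smooth with respect to the spectral norm} if $\nuc{\nabla\ell(\Theta)-\nabla\ell(\Theta')}\le L\spec{\Theta-\Theta'}$ for all $\Theta,\Theta'$. Integrating along a segment gives the descent inequality
\begin{equation}\label{eq:descent}
\ell(\Theta-\alpha W)\le\ell(\Theta)-\alpha\ip{\nabla\ell(\Theta)}{W}+\frac{L\alpha^2}{2}\spec{W}^2 .
\end{equation}

\section{Multi-Objective Orthonormalized Updates}

\subsection{The Algorithm}

Algorithm~\ref{alg:moon} recalls MOON. As in the proofs of the two original theorems, the polar factor is exact. Approximate polar factors are treated in Appendix~\ref{app:ns}. In both the deterministic and the stochastic setting,
\[
G_t:=\sum_{i=1}^m z_{i,t}\nabla\ell^i(\Theta_t)
\]
denotes the combination of the \emph{true} gradients. Since $z_t\in\Delta_m$, we have $\mathcal G(\Theta_t)\le\nuc{G_t}$.

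\begin{algorithm}[ht]
\caption{MOON \citep{zhou2026moon}}\label{alg:moon}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Theta_1$, step sizes $\alpha,\beta>0$, logit decay $\gamma>0$, momentum parameter $\mu\in(0,1]$
\STATE $M_0=0$, \quad $\xi_1=0\in\mathbb{R}^m$, \quad $z_1=\Softmax(\xi_1)$
\FOR{$t=1,\dots,T$}
\STATE Obtain $g_t^i$, equal to $\nabla\ell^i(\Theta_t)$ or to an estimate of it, for $i=1,\dots,m$
\STATE $M_t=(1-\mu)M_{t-1}+\mu\sum_i z_{i,t}\,g_t^i$
\STATE $W_t=\Polar(M_t)$, \quad $\Theta_{t+1}=\Theta_t-\alpha W_t$
\STATE $\delta_t=(\ip{g_t^i}{W_t})_{i=1}^m$, \quad $\xi_{t+1}=\xi_t-\beta(\delta_t+\gamma\xi_t)$, \quad $z_{t+1}=\Softmax(\xi_{t+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The next two statements are Theorems 1 and 2 of \citet{zhou2026moon}, with explicit constants. Both assume that there are constants $L,H,B>0$ such that, for all $i\le m$ and $t\le T+1$,
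\begin{equation}\label{eq:hyp}
\ell^i\text{ is $L$-smooth with respect to the spectral norm},\quad
\nuc{\nabla\ell^i(\Theta_t)}\le H,\quad |\ell^i(\Theta_t)|\le B .
\end{equation}

\begin{theorem}[Deterministic Convergence]\label{thm:det}
Assume \eqref{eq:hyp}, and run Algorithm~\ref{alg:moon} with exact gradients, $\alpha=\sqrt{B/(LT)}$, $\beta=1/(mHT)$ and $0<\gamma<mHT$. For every $\mu\in(0,1]$,
\[
\frac1T\sumT\mathcal G(\Theta_t)\le\frac1T\sumT\nuc{G_t}\le\frac{7}{\mu}\sqrt{\frac{LB}{T}} .
\]
\end{theorem}

Appendix~\ref{app:det} contains the proof. It remains valid if $L$-smoothness is weakened to the one-sided inequality \eqref{eq:descent}.

For stochastic gradients, let $\E_t$ denote expectation conditional on the history before $g_t^1,\dots,g_t^m$ are drawn. We assume that \eqref{eq:hyp} holds almost surely and that, for all $i$ and $t$,
\begin{equation}\label{eq:noise}
\E_t\,g_t^i=\nabla\ell^i(\Theta_t),\qquad
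\E_t\|g_t^i-\nabla\ell^i(\Theta_t)\|_F^2\le\sigma^2 .
\end{equation}
The errors of different tasks may be dependent.

\begin{theorem}[Stochastic Convergence]\label{thm:sto}
Assume \eqref{eq:hyp} and \eqref{eq:noise} with $\sigma>0$, and put $C=H+\sqrt m\,\rho\sigma$. Run Algorithm~\ref{alg:moon} with
\[
\mu=\min\Big\{\frac{\sqrt{LB}}{\rho\sigma\sqrt T},\,1\Big\},\qquad
\alpha=\sqrt{\frac{\mu B}{LT}},\qquad \beta=\frac1{mCT},\qquad 0<\gamma<mCT .
\]
Then
\[
\frac1T\sumT\E\,\mathcal G(\Theta_t)\le
7\Big(\frac{\rho^2\sigma^2LB}{T}\Big)^{1/4}+\frac{11}{2}\sqrt{\frac{LB}{T}}
+\frac{4H\rho\sigma}{\sqrt{LBT}}+\frac{4H}{T}=O(T^{-1/4}).
\]
\end{theorem}

This is proved in Appendix~\ref{app:sto}.

\section{Related Work}

\paragraph{Multi-objective Optimization.}
Common descent directions go back to \citet{fliege2000} and \citet{desideri2012}. \citet{zhou2022} obtained convergence of stochastic gradient manipulation by making the task weights vary slowly. The closest work is \citet{zhou2026moon}, to whom the algorithm and both rates are due. Their proof has three parts: a bound on the movement of the weights, a bound on the momentum error, and a telescoping of the weighted loss. Our Lemma~\ref{lem:progress} condenses the first and third parts, and Lemma~\ref{lem:momentum} makes the second unnecessary for exact gradients.

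\citet{chayti2026} study a related method in general norms. Their deterministic theorem has a short proof by mirror descent and assumes less about the losses, but its algorithm has no momentum, so it does not cover MOON with $\mu<1$. Their stochastic method has momentum, and they analyze it through the momentum error.

\paragraph{Optimization for matrix-valued parameters.}
Orthonormalized momentum was popularized by Muon \citep{jordan2024}; see \citet{bernstein2024} for its relation to the spectral norm. Many convergence proofs, including those of \citet{kovalev2025}, \citet{pethick2025} and \citet{nagashima2026}, bound the momentum error in the manner of \citet{cutkosky2020}. Our proof of Theorem~\ref{thm:sto} does the same.

A second line of work adds a norm of the momentum to the loss, as a kinetic energy. \citet{chen2024lion} did this for Lion, and \citet{chen2025muon} for Muon with weight decay. The right inequality in \eqref{eq:key} is an elementary instance of their idea, and it also resembles the be-the-leader argument of \citet{kalai2005}. We do not claim it as new. What we add is to pair it with the left inequality. The pair assumes nothing about how $G_t$ varies, so it applies unchanged when the objective is reweighted at every step.

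\section{Conclusion}

The deterministic convergence of MOON rests on two facts. Slowly moving weights keep the total first-order decrease of order $\sqrt T$, and orthonormalized momentum always achieves a fraction $\mu/2$ of the total that steepest-descent directions would achieve at the same points. Neither fact requires the momentum to approximate the gradient.

\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Proofs}

All sums over $t$ run from $1$ to $T$.

\subsection{Convergence Analysis for Deterministic Gradient}\label{app:det}

We need two lemmas. The first is \eqref{eq:key}.

\begin{lemma}\label{lem:momentum}
Let $G_1,\dots,G_T$ be any matrices and let $\mu\in(0,1]$. Put $M_0=0$, $M_t=(1-\mu)M_{t-1}+\mu G_t$ and $W_t=\Polar(M_t)$. Then
\[
\sum_t\nuc{G_t}\le\frac2\mu\sum_t\nuc{M_t}\le\frac2\mu\sum_t\ip{G_t}{W_t}.
\]
\end{lemma}

\begin{proof}
Take the norm of the identity $\mu G_t=M_t-(1-\mu)M_{t-1}$, and then its inner product with $W_t$. By \eqref{eq:polar},
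\begin{align*}
\mu\nuc{G_t}&\le\nuc{M_t}+(1-\mu)\nuc{M_{t-1}},\\
\mu\ip{G_t}{W_t}&\ge\nuc{M_t}-(1-\mu)\nuc{M_{t-1}}.
\end{align*}
Sum both lines over $t$, and use $\sum_t\nuc{M_{t-1}}\le\sum_t\nuc{M_t}$.
\end{proof}

The second lemma bounds the right-hand side. We state it in expectation so that it serves both theorems. For Theorem~\ref{thm:det}, the symbol $\E$ can be ignored.

\begin{lemma}\label{lem:progress}
Assume \eqref{eq:hyp}, $0<\beta\gamma<1$, and $\E\|\delta_t\|_\infty\le C$ for all $t\le T$. Then Algorithm~\ref{alg:moon} satisfies
\[
\E\|z_{t+1}-z_t\|_1\le2\beta C,\qquad
\sum_t\E\ip{G_t}{W_t}\le\frac{2B(1+\beta CT)}{\alpha}+\frac{L\alpha T}{2}.
\]
\end{lemma}

\begin{proof}
The vector $\gamma\xi_{t+1}=(1-\beta\gamma)\gamma\xi_t+\beta\gamma(-\delta_t)$ is a convex combination of $\gamma\xi_t$ and $-\delta_t$, and $\xi_1=0$. Hence $\E\|\gamma\xi_t\|_\infty\le C$ for all $t$, and $\E\|\xi_{t+1}-\xi_t\|_\infty\le2\beta C$. Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$: where its value is $z$, its derivative in a direction $v$ has entries $z_i(v_i-z^\top v)$, and
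\[
\sum_i z_i|v_i-z^\top v|\le\Big(\sum_i z_iv_i^2-(z^\top v)^2\Big)^{1/2}\le\|v\|_\infty .
\]
This proves the first claim.

Put $\phi_t=z_t^\top\boldsymbol\ell(\Theta_t)$, so that $|\phi_t|\le B$. Averaging \eqref{eq:descent} over the tasks with weights $z_t$ gives
\[
\alpha\ip{G_t}{W_t}\le\phi_t-z_t^\top\boldsymbol\ell(\Theta_{t+1})+\frac{L\alpha^2}{2}
\le\phi_t-\phi_{t+1}+B\|z_{t+1}-z_t\|_1+\frac{L\alpha^2}{2}.
\]
Sum over $t$ and apply the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By \eqref{eq:polar} and \eqref{eq:hyp}, $\|\delta_t\|_\infty\le H$. The chosen parameters satisfy $0<\beta\gamma<1$ and $\beta HT=1/m\le1/2$. Lemma~\ref{lem:momentum} and Lemma~\ref{lem:progress} with $C=H$ therefore give
\[
\sum_t\nuc{G_t}\le\frac2\mu\sum_t\ip{G_t}{W_t}\le\frac2\mu\Big(\frac{3B}{\alpha}+\frac{L\alpha T}{2}\Big)=\frac7\mu\sqrt{LBT}.\qedhere
\]
\end{proof}

\subsection{Convergence Analysis for Stochastic Gradient}\label{app:sto}

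We keep Lemma~\ref{lem:progress} and replace Lemma~\ref{lem:momentum} by the following estimate.

\begin{lemma}\label{lem:sto}
Assume \eqref{eq:hyp}, \eqref{eq:noise} and $0<\beta\gamma<1$, and put $C=H+\sqrt m\,\rho\sigma$. For all $\alpha>0$ and $\mu\in(0,1]$,
\begin{equation}\label{eq:general}
\frac1T\sum_t\E\nuc{G_t}\le\frac{2B(1+\beta CT)}{\alpha T}+\frac{L\alpha}{2}+2\sqrt\mu\,\rho\sigma+\frac2\mu\Big(\frac HT+L\alpha+2\beta CH\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta_t^i=g_t^i-\nabla\ell^i(\Theta_t)$. Then $\|\delta_t\|_\infty\le H+\rho(\sum_i\|\eta_t^i\|_F^2)^{1/2}$, so $\E\|\delta_t\|_\infty\le C$ and Lemma~\ref{lem:progress} applies. By \eqref{eq:polar},
\begin{equation}\label{eq:align}
\nuc{G_t}\le\ip{M_t}{W_t}+\nuc{M_t-G_t}\le\ip{G_t}{W_t}+2\nuc{M_t-G_t}.
\end{equation}
Put $\epsilon_t=\sum_i z_{i,t}\eta_t^i$ and $G_0=N_0=D_0=0$. The momentum recursion gives $M_t-G_t=N_t+D_t$, where
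\[
N_t=(1-\mu)N_{t-1}+\mu\epsilon_t,\qquad D_t=(1-\mu)(D_{t-1}+G_{t-1}-G_t).
\]

Both $z_t$ and $N_{t-1}$ are determined before the draw at time $t$. Thus $\E_t\epsilon_t=0$, and $\E_t\|\epsilon_t\|_F^2\le\sigma^2$ by convexity, so
\[
\E\|N_t\|_F^2\le(1-\mu)\E\|N_{t-1}\|_F^2+\mu^2\sigma^2 .
\]
By induction $\E\|N_t\|_F^2\le\mu\sigma^2$, and hence $\E\nuc{N_t}\le\sqrt\mu\,\rho\sigma$.

By \eqref{eq:hyp}, $\nuc{G_1}\le H$, and $\nuc{G_t-G_{t-1}}\le L\alpha+H\|z_t-z_{t-1}\|_1$ for $t\ge2$. Summing $\nuc{D_t}\le(1-\mu)\nuc{D_{t-1}}+\nuc{G_t-G_{t-1}}$ and using the first claim of Lemma~\ref{lem:progress}, we get
\[
\mu\sum_t\E\nuc{D_t}\le H+T(L\alpha+2\beta CH).
\]
Insert these two bounds and the second claim of Lemma~\ref{lem:progress} into the average of \eqref{eq:align}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sto}]
Put $r=\sqrt{LB/T}$ and $s=\rho\sigma$, so that $\mu=\min\{r/s,1\}$, $B/(\alpha T)=r/\sqrt\mu$ and $L\alpha=r\sqrt\mu$. Since $0<\beta\gamma<1$ and $\beta CT\le1/2$, the bound \eqref{eq:general} applies and is at most
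\[
\frac{5r}{\sqrt\mu}+\frac r2+2s\sqrt\mu+\frac{4H}{\mu T}.
\]
Finally, $r/\sqrt\mu\le r+\sqrt{rs}$, $s\sqrt\mu\le\sqrt{rs}$ and $1/\mu\le1+s/r$.
\end{proof}

\section{Effect of an Approximate Polar Factor}\label{app:ns}

\citet{zhou2026moon} also consider Newton--Schulz directions with $\spec{W_t-\Polar(M_t)}\le\varepsilon<1$. In that case $\spec{W_t}\le1+\varepsilon$ and $\ip{M_t}{W_t}\ge(1-\varepsilon)\nuc{M_t}$, so \eqref{eq:align} holds with $(1-\varepsilon)\nuc{G_t}$ on the left. Elsewhere in the proof of \eqref{eq:general}, the quantities $C$, $L\alpha$ and $L\alpha^2$ acquire factors of at most $(1+\varepsilon)^2$. Hence \eqref{eq:general} holds after its right side is multiplied by $(1+\varepsilon)^2/(1-\varepsilon)$. Both rates survive, the deterministic one by taking $\sigma=0$ and the parameters of Theorem~\ref{thm:det}.

\section{Limitations}

The momentum error is eliminated only in the setting of Theorem~\ref{thm:det}. Lemma~\ref{lem:momentum} does not yield Theorem~\ref{thm:sto}, because there $1/\mu$ is of order $\sqrt T$ and $W_t$ is correlated with the current noise. Appendices~\ref{app:sto} and~\ref{app:ns} therefore shorten the known argument without changing its idea.

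Also, the explicit deterministic bound in the appendix of \citet{zhou2026moon} is $(7/2+2/\mu)\sqrt{LB/T}+4H/(\mu T)$. Theorem~\ref{thm:det} removes the second term and has the same order in $\mu$, but its leading constant is larger. Their constant is recovered from \eqref{eq:general} with $\sigma=0$.

\end{document}
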